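# A Sharp Lower Bound for Thresholding-Type Methods for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many accelerated forms of singular value thresholding and of the alternating direction method of multipliers (ADMM) have been proposed for nuclear norm matrix completion, including the improved ADMM (IADMM) of Yan, Zhang and Li. This paper determines how much such techniques can gain in the worst case. We consider methods that start from zero and work in rounds. Each round has an entrywise stage (sampling and odd entrywise maps) and a spectral stage (functions of singular values and matrix triple products), with arbitrary linear combinations. The error is the excess nuclear norm plus $\rho$ times the constraint residual. Over all matrix sizes and sampling sets, the best bound of the form $c\rho\|M\|_F$ after $N$ rounds, where $M$ is a solution, has exactly $c=1/(2N+1)$. Within this class, the corresponding bound for the averaged and tuned IADMM can therefore be improved only by a factor less than $2.55$. We also construct a perfectly conditioned sign matrix of order $O(N^2)$ that is uniquely recoverable from slightly more than half of its entries, and for which every completion reachable in $N$ rounds has nuclear norm at least $1+1/(2N+1)$ times the minimum. Finally, for $d\times d$ problems, the worst-case number of rounds before a solution becomes reachable is $\Theta(d)$.

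**Keywords:** matrix completion, alternating direction method of multipliers, singular value thresholding, lower complexity bound

## 1. Introduction

Matrix completion asks for the missing entries of a matrix that is known only on an index set $\Omega$. Its standard convex model, studied by Candès and Recht [3], is

$$\min\ \|X\|_*\quad \text{s.t.}\quad P_\Omega X=P_\Omega M, \tag{1}$$

where $\|\cdot\|_*$ is the nuclear norm and $P_\Omega$ sets the entries outside $\Omega$ to zero. Only $P_\Omega M$ enters the model, so we always take $M$ to be a solution of (1). We assume $M\ne0$.

A large family of algorithms for (1) alternates $P_\Omega$ with singular value thresholding. Cai et al. [2] introduced the SVT algorithm, Ma et al. [11] used fixed point continuation, Toh and Yun [17] added momentum, and Chen et al. [5] applied ADMM. Later, Yan, Zhang and Li [20] combined ADMM with the convex combination technique of Malitsky [12]; see also [4]. Their scheme, IADMM, is

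$$\begin{cases}
Z_n=\frac{\psi-1}{\psi}X_{n-1}+\frac1\psi Z_{n-1},\\
X_n=D_\tau(Z_n-\tau Y_{n-1}),\\
W_n=\arg\min\limits_{P_\Omega W=P_\Omega M}\{-\langle Y_{n-1},W\rangle+\frac\beta2\|X_n-W\|_F^2+\frac12\|W-W_{n-1}\|_T^2\},\\
Y_n=Y_{n-1}+\beta(X_n-W_n),
\end{cases} \tag{2}$$

where $D_\tau$ is the singular value threshold operator. They prove convergence for $\beta\tau<\psi$ and $1<\psi\le\phi:=(1+\sqrt5)/2$, and report faster runs than ADMM with $T=0$. Their key inequality also yields an $O(1/N)$ bound for averaged iterates. This raises the question of whether a better combination technique could give a better order, or at least a much better constant.

Lower bounds are known for general problem classes. Nemirovsky [13] treated linear equations, Woodworth and Srebro [19] treated proximal oracles, and Ouyang and Xu [14] proved a lower bound of order $1/N$ under affine constraints. Davis and Yin [7] gave examples showing that the rates of particular splitting schemes are sharp. Recently, Chen et al. [6] found the exact minimax KKT residual of linear-span schemes built on the linearized ADMM map, with linear programs as hard instances.

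These arguments are free to design the objective or the linear operator. In (1), the objective is fixed and the operator can only select entries. Moreover, thresholding generally turns a sparse matrix into a dense one, so the usual argument that each step reaches one new coordinate does not apply directly. To our knowledge, it was not known whether the structure of (1) allows thresholding methods to beat $1/N$.

This paper settles the question for the class of *thresholding-type methods* in Definition 2.2. The class contains the algorithms above, started from zero and with $T$ a multiple of the identity. It permits arbitrarily many singular value decompositions in each round. We obtain three results.

1. For the penalized error (3), the best constant $c$ in a bound $c\rho\|M\|_F$ valid after $N$ rounds for all sizes and sampling sets is exactly $1/(2N+1)$ (Theorem 5.2). The analysis of [20] gives $\sqrt\phi/(N+1)$ in the limit of its best parameters.
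2. An averaged Peaceman–Rachford method satisfies a slightly stronger bound (Theorem 3.1). For every $N$ and a suitable $\rho$, no method in the class beats that bound on an explicit sign matrix of order $O(N^2)$ with condition number one (Theorem 5.1).
3. Some $d\times d$ problems need a number of rounds proportional to $d$ to bring the relative Frobenius error below $1/2$, while a solution is always reachable in $4d$ rounds (Theorem 5.3).

The main tool is an exact embedding of a chain-structured $\ell_1$ problem into (1). It preserves both entrywise and spectral operations. Its idea comes from teleportation protocols for nonlocal quantum measurement, due to Vaidman [18] and developed in [1, 15, 16]. The proof given here uses only linear algebra.

## 2. Preliminaries

This section fixes the error measure and the class of methods.

**Notation.** We write $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\|x\|$ is the Euclidean norm of a vector. The entrywise product is $A\circ B$. The all-ones vector is $\mathbf 1$, and $e_j$ is a coordinate vector. Given a compact singular value decomposition $A=U\operatorname{diag}(\varrho_i)V^{\mathrm T}$, a *spectral function* of $A$ is a matrix $U\operatorname{diag}(f(\varrho_i))V^{\mathrm T}$ with $f:(0,\infty)\to\mathbb R$ arbitrary. The choice $f(\varrho)=\max\{\varrho-\tau,0\}$ gives $D_\tau$, the proximal map of $\tau\|\cdot\|_*$ [2].

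**Definition 2.1.** A *certificate* for $M$ is a matrix $\bar Y$ with $P_\Omega\bar Y=\bar Y$, $\|\bar Y\|_2\le1$ and $\langle\bar Y,M\rangle=\|M\|_*$. For $\rho>0$, the *error* of $X$ is

$$\mathcal E_\rho(X)=\|X\|_*-\|M\|_*+\rho\|P_\Omega(X-M)\|_F. \tag{3}$$

By the optimality conditions, $M$ solves (1) if and only if it has a certificate. In that case

$$\|X\|_*-\|M\|_*\ge-\|\bar Y\|_F\|P_\Omega(X-M)\|_F. \tag{4}$$

Hence $\mathcal E_\rho$ controls both the objective error and the residual when $\rho>\|\bar Y\|_F$. All our lower bounds for $\mathcal E_\rho$ have $\rho\ge\sqrt2\|\bar Y\|_F$.

**Definition 2.2.** Put $\mathcal L_0=\{0\}$, and for $n\ge1$ define two linear spaces of matrices.

- $\mathcal S_n$ is the smallest linear space that contains $\mathcal L_{n-1}$ and $P_\Omega M$ and is closed under $P_\Omega$ and $(A,B,C)\mapsto A\circ B\circ C$.
- $\mathcal L_n$ is the smallest linear space that contains $\mathcal S_n$ and is closed under $(A,B,C)\mapsto AB^{\mathrm T}C$.

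The matrices in $\mathcal L_N$ are *reachable in $N$ rounds*. An *$N$-round thresholding-type method* is any rule whose output always lies in $\mathcal L_N$.

**Lemma 2.1.** The space $\mathcal L_n$ is closed under all spectral functions. The space $\mathcal S_n$ is closed under all odd functions applied entrywise.

*Proof.* If $A\in\mathcal L_n$, then $(AA^{\mathrm T})^jA=U\operatorname{diag}(\varrho_i^{2j+1})V^{\mathrm T}\in\mathcal L_n$ for all $j\ge0$. On a finite set of positive numbers, every function agrees with an odd polynomial. This proves the first assertion. The second follows in the same way from odd entrywise powers. ∎

**Remark 2.1.** Start (2) from zero, with $T$ a nonnegative multiple of the identity. Induction gives $W_n,Y_n\in\mathcal S_n$ and $Z_{n+1},X_{n+1}\in\mathcal L_n$. Likewise, with zero initial matrices and exact thresholding, the methods of [2, 5, 11, 17] use one round per thresholding step.

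The scalar coefficients are unrestricted and may even depend on the missing entries. Thus convex combination, inertia, relaxation, anchoring, Anderson mixing, line search, continuation and restarts are all covered.

The definition does not cover random initial matrices or sketches, truncations that split a repeated singular value, or general weights $T$. Nor does it count the exact solution of a linear system involving $\Omega$, as in reweighted least squares or interior point methods, as a single round.

## 3. Algorithm

We first give the method that will turn out to be optimal. It is Peaceman–Rachford splitting [10] with averaging, whose $O(1/N)$ rate is known [7]. To obtain the exact constant, the zero matrix enters the average with half weight.

**Algorithm 1.** Averaged Peaceman–Rachford method for matrix completion

---

Given $N\ge1$ and $\tau>0$, set $B_0=0$. For $n=1,\dots,N$, compute

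$$A_n=B_{n-1}-2P_\Omega(B_{n-1}-M),\qquad X_n=D_\tau(A_n),\qquad B_n=2X_n-A_n.$$

Output $\hat X_N=\frac{2}{2N+1}\sum_{n=1}^NX_n$.

---

**Theorem 3.1.** The output $\hat X_N$ lies in $\mathcal L_N$. For $\rho>0$ and $\tau=\|M\|_F/\rho$, it satisfies

$$\mathcal E_\rho(\hat X_N)\le\frac{\rho\|M\|_F-\|M\|_*}{2N+1}. \tag{5}$$

*Proof.* By induction, $A_n\in\mathcal S_n$ and $X_n,B_n\in\mathcal L_n$. Let $Y=P_\Omega Y$ with $\|Y\|_F\le\rho$, and put

$$g_Y(X)=\|X\|_*-\|M\|_*+\langle Y,X-M\rangle.$$

The maximum of $g_Y(X)$ over these $Y$ is $\mathcal E_\rho(X)$. The matrix $G_n=(A_n-X_n)/\tau$ is a subgradient of the nuclear norm at $X_n$, so

$$4\tau g_Y(X_n)\le4\tau\langle G_n+Y,X_n-M\rangle=\|A_n-M+\tau Y\|_F^2-\|B_n-M-\tau Y\|_F^2.$$

Moreover, $A_n-M+\tau Y=(I-2P_\Omega)(B_{n-1}-M-\tau Y)$, and $I-2P_\Omega$ is an isometry. Summation gives

$$\sum_{n=1}^Ng_Y(X_n)\le\frac{\|M+\tau Y\|_F^2}{4\tau}.$$

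Add $\frac12g_Y(0)=-\frac12\|M\|_*-\frac12\langle Y,M\rangle$ to both sides. By convexity,

$$\left(N+\tfrac12\right)g_Y(\hat X_N)\le\frac{\|M\|_F^2+\tau^2\rho^2}{4\tau}-\frac{\|M\|_*}2.$$

Substituting $\tau$ and maximizing over $Y$ proves (5). ∎

**Remark 3.1.** For comparison, run (2) from zero with $T=0$, so that $X_1=Z_2=0$. Dropping the nonpositive terms in [20, Lemma 4.1] gives, for $Y=P_\Omega Y$,

$$g_Y(X_n)\le\Delta_n-\Delta_{n+1},\qquad \Delta_n=\frac{\psi\|Z_{n+1}-M\|_F^2}{2\tau(\psi-1)}+\frac{\|Y_{n-1}-Y\|_F^2}{2\beta}.$$

That lemma is stated for $n>1$, but its proof uses only steps $n$ and $n+1$ and applies to $n=1$. Sum over $n\le N+1$ and optimize the ratio $\tau/\beta$. The mean $\tilde X\in\mathcal L_N$ of $X_1,\dots,X_{N+1}$ then satisfies

$$\mathcal E_\rho(\tilde X)\le\sqrt{\frac{\psi}{(\psi-1)\beta\tau}}\;\frac{\rho\|M\|_F}{N+1}. \tag{6}$$

For $\psi=\phi$ and $\beta\tau\uparrow\phi$, the square root tends to $\sqrt\phi$.

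## 4. Construction

In this section we describe a vector problem on a cycle and turn it into an instance of (1). Fix $N\ge1$ and put

$$L=2N+1,\qquad m=2L,\qquad J=\{0,L\}\subset\mathbb Z_m.$$

We treat two choices of parameters at the same time:

$$\text{(A)}\quad\kappa=1,\ K=1;\qquad\qquad\text{(B)}\quad\kappa=0,\ K\ge2L^2\text{ a power of two}.$$

For $x=(p,q)\in\mathbb R^{\mathbb Z_m}\times\mathbb R^{\mathbb Z_m}$, let $\|x\|_K=\|p\|_1+\sqrt K\|q\|_1$. The vectors

$$a_j=\tfrac12(e_j-e_{j+1},\ e_j+e_{j+1}),\qquad b_j=\tfrac12(e_j+e_{j+1},\ e_j-e_{j+1}),\qquad j\in\mathbb Z_m,$$

form an orthonormal basis. Let $P$ be the orthogonal projection onto the span of all the $a_j$ together with $b_0$ and $b_L$. Put

$$\omega=\sum_j(-1)^ja_j=\big(((-1)^j)_j,\,0\big),\qquad x^*=\kappa\omega+\sum_jb_j=\kappa\omega+(\mathbf 1,0).$$

Then $\|x^*\|_K=m$ and $\|x^*\|^2=(1+\kappa)m$.

The vector problem is to minimize $\|x\|_K$ subject to $Px=Px^*$. Its norm is separable in one basis and its constraint in another. The next lemma represents the first basis by singular values and the second by matrix entries.

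**Lemma 4.1.** There are an integer $k\ge1$, a number $\delta>0$ and a linear map $\Phi:\mathbb R^{2m}\to\mathbb R^{d_1\times d_2}$ with the following properties.

(i) For all $x=(p,q)$ and $x'$,
$$\langle\Phi x,\Phi x'\rangle=k\langle x,x'\rangle,\qquad\|\Phi x\|_*=k\|x\|_K,\qquad\|\Phi x\|_2=\max\{\|p\|_\infty,\|q\|_\infty/\sqrt K\}.$$

(ii) $(\Phi x)(\Phi x')^{\mathrm T}(\Phi x'')=\Phi(p\circ p'\circ p'',\ q\circ q'\circ q''/K)$.

(iii) Each entry of $\Phi x$, as a function of $x$, is one of the linear forms $\pm\delta\langle a_j,x\rangle$ or $\pm\delta\langle b_j,x\rangle$.

For $K=1$, one can take $k=m$ and $d_1=d_2=2mh$, where $h$ is any power of two with $h\ge m$. Each of the $2m$ basis vectors then occurs exactly $h$ times in each row.

*Proof.* First, we build a block diagonal matrix with properties (i) and (ii). Let $H_K$ be a Hadamard matrix of order $K$, and set

$$F=H_K\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}=\big((-1)^{f(s,t)}\big)_{0\le s,t<2K},\qquad f(s,t)\in\{0,1\}.$$

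The rows and columns of $F$ sum to zero, its rank is $K$, and $FF^{\mathrm T}F=4KF$. Therefore

$$C_j(x)=\frac{p_j\mathbf 1\mathbf 1^{\mathrm T}+(-1)^jq_jF}{2K}$$

has the singular value $|p_j|$ once and $|q_j|/\sqrt K$ with multiplicity $K$, and its other singular values vanish. Its $(s,t)$ entry is $z_{f(s,t)}(j)/(2K)$, where

$$z_i(j)=p_j+(-1)^{i+j}q_j.$$

Let $\Lambda$ be a set of size $k$, to be chosen below. Let $C(x)$ be block diagonal, with one copy of $C_j(x)$ for each $(j,l)\in\mathbb Z_m\times\Lambda$. Its rows are indexed by $(s,j,l)$ and its columns by $(t,j,l)$. The stated properties of $F$ give (i) and (ii) for the map $C$. They therefore hold for $\Phi x=UC(x)V^{\mathrm T}$ whenever $U^{\mathrm T}U=I$ and $V^{\mathrm T}V=I$.

Second, we choose $\Lambda$. For $i\in\{0,1\}$, let $\iota_i(j)=j+(-1)^{i+j}$. This involution of $\mathbb Z_m$ exchanges $j$ and $j+1$ whenever $j\equiv i\pmod 2$. We need involutions $\sigma_t$ of $\Lambda$ without fixed points, and maps $\theta_s:\Lambda\to\mathbb Z_m$, such that $\theta_s(\sigma_tl)=\iota_{f(s,t)}(\theta_s(l))$.

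- For $K=1$ we have $f(s,t)\equiv s+t \pmod 2$. Take $\Lambda=\mathbb Z_m$, $\sigma_t=\iota_t$ and $\theta_s(l)=l+s$.
- For $K>1$, take $\Lambda=\mathbb Z_m^{2K}$, $(\sigma_tl)_s=\iota_{f(s,t)}(l_s)$ and $\theta_s(l)=l_s$.

For $c\in\mathbb Z_m$, put $\pi_{s,c}(l)=c+(-1)^c\theta_s(l)$. The map $j\mapsto c+(-1)^cj$ commutes with $\iota_0$ and $\iota_1$, so

$$\pi_{s,c}(\sigma_tl)=\iota_{f(s,t)}(\pi_{s,c}(l)). \tag{7}$$

For fixed $s$ and $l$, the map $c\mapsto\pi_{s,c}(l)$ is a bijection of $\mathbb Z_m$. Indeed, it is a translation on each parity class, and the two images have opposite parity.

Third, we define $U$ and $V$. Take powers of two $h\ge k$ and $h'\ge m$, with $h'=h$ if $K=1$. By selecting columns of Hadamard matrices, choose sign matrices $H$ of size $h\times k$ and $H'$ of size $h'\times m$ with $H^{\mathrm T}H=hI$ and $H'^{\mathrm T}H'=h'I$. Index their columns by $\Lambda$ and $\mathbb Z_m$, respectively.

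The rows of $U$ are indexed by $(s,c,\xi)$ with $1\le\xi\le h$, and are

$$\frac1{\sqrt h}\sum_{l\in\Lambda}H_{\xi l}\,e_{(s,\pi_{s,c}(l),l)}^{\mathrm T}.$$

The rows of $V$ are indexed by $(t,\eta,\{l,l'\},\varepsilon)$. Here $1\le\eta\le h'$, $\varepsilon=\pm1$, and $\{l,l'\}$ is an orbit of $\sigma_t$, written in a fixed order. These rows are

$$\frac1{\sqrt{2h'}}\sum_{j\in\mathbb Z_m}H'_{\eta j}\,\big(e_{(t,j,l)}+\varepsilon e_{(t,j,l')}\big)^{\mathrm T}.$$

In $U^{\mathrm T}U$, summing over $\xi$ removes the terms with different $l$. Summing over $c$ then counts each index $(s,j,l)$ once, so $U^{\mathrm T}U=I$. Summing over $\eta$ and $\varepsilon$ similarly gives $V^{\mathrm T}V=I$.

Finally, we compute the entries. Fix $s,c,\xi,\eta$, and write

$$\pi=\pi_{s,c},\qquad\chi(l)=H_{\xi l}H'_{\eta,\pi(l)}\in\{\pm1\}.$$

With $i=f(s,t)$, the entry of $\Phi x$ in row $(s,c,\xi)$ and column $(t,\eta,\{l,l'\},\varepsilon)$ is

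$$\frac\delta2\big[\chi(l)z_i(\pi(l))+\varepsilon\chi(l')z_i(\pi(l'))\big],\qquad\delta=\frac1{K\sqrt{2hh'}}. \tag{8}$$

By (7), $\{\pi(l),\pi(l')\}=\{j,j+1\}$ for some $j\equiv i\pmod2$. For this $j$,

$$z_i(j)-z_i(j+1)=2\langle a_j,x\rangle,\qquad z_i(j)+z_i(j+1)=2\langle b_j,x\rangle.$$

Thus (8) equals $\pm\delta\langle a_j,x\rangle$ when $\varepsilon=-\chi(l)\chi(l')$, and $\pm\delta\langle b_j,x\rangle$ for the other sign. This proves (iii).

If $K=1$, then $\pi$ is a bijection. For a fixed row and a fixed $\eta$, each $j$ therefore arises from exactly one pair $(t,\{l,l'\})$. This proves the last assertion. ∎

We now define the completion problem. Let $M=\Phi x^*$, and let $\Omega$ consist of the positions that carry some $a_j$, or $b_0$, or $b_L$. By (iii),

$$P_\Omega\Phi x=\Phi Px. \tag{9}$$

For this instance we use

$$\rho=\sqrt{km(\kappa+K)}.$$

The following lemma gives uniqueness among all matrices, including those outside the range of $\Phi$.

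**Lemma 4.2.** In both cases (A) and (B), $M$ is the unique solution of (1). It has a certificate with $\sqrt2\|\bar Y\|_F\le\rho$.

*Proof.* In case (A), put $y=\omega$. In case (B), put $y=(\mathbf 1,v)$, where $v$ has period $L$ and $v_j=2(j-N-1)$ for $1\le j\le L$. In the latter case $\langle b_j,y\rangle=\frac12(2+v_j-v_{j+1})=0$ for $j\notin J$, and $|v_j|\le2N<\sqrt K$.

In both cases $Py=y$, $\langle y,x^*\rangle=m$ and $2\|y\|^2\le m(\kappa+K)$. By Lemma 4.1(i) and (9), $\bar Y=\Phi y$ is a certificate with the required norm.

Let $X=\sum_i\varrho_iu_iw_i^{\mathrm T}$ be a compact singular value decomposition of any solution. Since $\langle\bar Y,X\rangle=\|X\|_*$, we have $u_i^{\mathrm T}\bar Yw_i=1$ for all $i$. Hence each $w_i$ lies in the eigenspace of $\bar Y^{\mathrm T}\bar Y$ for the eigenvalue $1$.

The $F$-part of each block $C_j(y)$ has spectral norm less than $1$. That eigenspace therefore consists of vectors $V\zeta$ with $\zeta_{(t,j,l)}$ independent of $t$. Consequently, every row of $X-M$ has this form.

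Fix a row $(s,c,\xi)$ and an index $\eta$, and let $\pi$ and $\chi$ be as in (8). By the definition of $V$, there is a function $r:\Lambda\to\mathbb R$, independent of $t$, such that the entry of $X-M$ in column $(t,\eta,\{l,l'\},\varepsilon)$ is

$$\chi(l)r(l)+\varepsilon\chi(l')r(l').$$

These entries vanish on $\Omega$. The positions carrying the $a_j$ give $r(l)=r(\sigma_tl)$ for all $l$ and $t$. The positions carrying $b_0$ also give $r(l)+r(\sigma_tl)=0$ whenever $\{\pi(l),\pi(\sigma_tl)\}=\{0,1\}$. So $r$ vanishes on these pairs.

Row $s$ of $F$ contains both signs, so there are $t_0,t_1$ with $f(s,t_i)=i$. Start from any $l$ and apply $\sigma_{t_0}$ and $\sigma_{t_1}$ alternately. By (7), the image under $\pi$ travels around the cycle in one direction and eventually crosses the edge $\{0,1\}$. Since $r$ is constant along this walk, $r(l)=0$. Therefore $X=M$. ∎

Next we show that a round advances at most one step along the cycle. Let $J_n$ be the set of indices at cyclic distance less than $n$ from $J$, and put $I_n=J_n\cup(J_n+1)$. In particular, $J_0=I_0=\emptyset$. Define

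$$\mathcal A_n=\operatorname{span}\{\kappa\omega\}+\{(p,q):p_j=q_j=0\text{ for }j\notin I_n\}.$$

**Lemma 4.3.** For all $n\ge0$, we have $\mathcal L_n\subset\Phi\mathcal A_n$.

*Proof.* For $n\ge1$, let

$$\mathcal B_n=\operatorname{span}\{\kappa\omega\}+\operatorname{span}\{a_j,b_j:j\in J_n\}.$$

A vector supported at a single index $j$ is a combination of $a_{j-1},b_{j-1},a_j,b_j$. If $j\in I_{n-1}$, then $j-1$ and $j$ belong to $J_n$. Hence $\mathcal A_{n-1}\subset\mathcal B_n\subset\mathcal A_n$.

The space $\mathcal B_n$ is invariant under $P$ and contains $Px^*=\kappa\omega+b_0+b_L$. By Lemma 4.1(iii), an entrywise triple product multiplies the coordinates in the basis $\{a_j,b_j\}$, up to the factor $\delta^2$. A vector lies in $\mathcal B_n$ exactly when its pair of coordinates at each $j\notin J_n$ is $(\lambda\kappa(-1)^j,0)$, with a common scalar $\lambda$. This form is preserved by triple products. Thus $\Phi\mathcal B_n$ is closed under both operations that define $\mathcal S_n$.

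Similarly, Lemma 4.1(ii) shows that $\Phi\mathcal A_n$ is closed under $(A,B,C)\mapsto AB^{\mathrm T}C$. Therefore $\mathcal L_{n-1}\subset\Phi\mathcal A_{n-1}$ implies $\mathcal S_n\subset\Phi\mathcal B_n$ and then $\mathcal L_n\subset\Phi\mathcal A_n$. The lemma follows by induction. ∎

## 5. Complexity analysis

We begin with one estimate that covers both cases of the construction.

**Lemma 5.1.** For the instance of Section 4, every $X\in\mathcal L_N$ satisfies

$$\mathcal E_\rho(X)\ge k\big(2\sqrt K-(1-\kappa)m\big). \tag{10}$$

*Proof.* By Lemma 4.3, $X=\Phi x$ with $x=(p,q)\in\mathcal A_N$. The only indices outside $I_N$ are $N+1$ and $N+1+L$. They have opposite parity, so

$$p_{N+1}+p_{N+1+L}=0. \tag{11}$$

Define $w=(u,v)$ with period $L$ by

$$(u_j,v_j)=\begin{cases}(0,-1),&1\le j\le N,\\(1,0),&j=N+1,\\(0,1),&N+2\le j\le L.\end{cases}$$

For $j\notin J$ we have $\langle b_j,w\rangle=\frac12(u_j+u_{j+1}+v_j-v_{j+1})=0$, so $Pw=w$. Also,

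$$\|w\|^2=m,\qquad\langle w,\omega\rangle=0,\qquad\langle w,x^*\rangle=2.$$

Let $y'=\kappa\omega+\sqrt Kw$. Then $Py'=y'$ and $\rho=\sqrt k\,\|y'\|$. By (11), $\langle w,x\rangle\le\|q\|_1$. Since $\kappa\langle\omega,x\rangle\le\|p\|_1$, it follows that $\langle y',x\rangle\le\|x\|_K$. Using Lemma 4.1(i) and (9), we obtain

$$\begin{aligned}
\mathcal E_\rho(X)/k&=\|x\|_K-m+\|y'\|\,\|P(x^*-x)\|\\
&\ge\langle y',x\rangle-m+\langle y',x^*-x\rangle\\
&=\kappa m+2\sqrt K-m.
\end{aligned}$$

This is (10). ∎

Case (A) shows that the bound (5) is attained for every $N$.

**Theorem 5.1.** Let $N\ge1$ and $m=4N+2$. Let $d=2mh$, where $h$ is any power of two with $h\ge m$; the smallest choice gives $d<4m^2$. There are a matrix $M\in\{\pm1\}^{d\times d}$ and a set $\Omega$ with the following properties.

(a) $M$ has rank $m^2/2$, and all its nonzero singular values are equal. The sampling ratio is $\frac12+\frac1m$, and $M$ is the unique solution of (1).

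(b) For $\rho=\sqrt2\,m$,

$$\min_{X\in\mathcal L_N}\mathcal E_\rho(X)=\frac{\rho\|M\|_F-\|M\|_*}{2N+1}=\frac{\|M\|_*}{2N+1}.$$

In particular, every feasible $X\in\mathcal L_N$ has $\|X\|_*\ge\big(1+\frac1{2N+1}\big)\|M\|_*$.

(c) If $n\le N/2$, then every $X\in\mathcal L_n$ has $\|X-M\|_F\ge\frac12\|M\|_F$.

*Proof.* Take case (A), with $k=m$. All coordinates of $x^*$ in the basis $\{a_j,b_j\}$ are $\pm1$, so the entries of $\Phi x^*$ are $\pm\delta$. Assertions (a)–(c) and the spaces $\mathcal L_n$ are unchanged when $M$ is multiplied by $1/\delta$. We may therefore work with $M=\Phi x^*$.

The $p$-part of $x^*$ alternates between $2$ and $0$, and its $q$-part vanishes. Hence $M$ has $km/2$ nonzero singular values, all equal to $2$. Each row has $(m+2)h$ observed entries. Together with Lemma 4.2, this proves (a).

We have $\|M\|_*=m^2$ and $\rho\|M\|_F=2m^2$. Lemma 5.1 gives $\mathcal E_\rho(X)\ge2m=\|M\|_*/(2N+1)$ on $\mathcal L_N$. By Theorem 3.1, Algorithm 1 attains this value. This proves (b).

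Finally, let $n\le N/2$ and $x\in\mathcal A_n$. There are $m-4n\ge m/2$ indices outside $I_n$. Half of them are even, because their set is invariant under translation by the odd number $L$. At these indices, the $p$-part of $x-x^*$ equals $\lambda(-1)^j-1$ for some scalar $\lambda$. Thus

$$\|x-x^*\|^2\ge(1+\lambda^2)\,m/2\ge\|x^*\|^2/4,$$

and (c) follows from Lemma 4.3. ∎

**Remark 5.1.** Since $M$ is a sign matrix with equal nonzero singular values, both incoherence parameters of [3] equal $1$, their smallest possible value. Increasing $h$ makes the rank an arbitrarily small fraction of $d$. Thus low relative rank, good conditioning, incoherence and a high sampling ratio do not together guarantee fast convergence.

Case (B) makes the term $\|M\|_*$ in (5) negligible and gives the exact minimax constant.

**Theorem 5.2.** For every $N\ge1$,

$$\sup_{\Omega,M,\rho}\ \min_{X\in\mathcal L_N}\ \frac{\mathcal E_\rho(X)}{\rho\|M\|_F}=\frac1{2N+1},$$

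where the supremum is over instances of (1) of all sizes and over all $\rho>0$. The value is unchanged if $M$ is required to be the unique solution and to have a certificate with $\sqrt2\|\bar Y\|_F\le\rho$.

*Proof.* Theorem 3.1 gives the upper bound. In case (B) we have $\rho\|M\|_F=km\sqrt K$, so Lemma 5.1 gives

$$\frac{\mathcal E_\rho(X)}{\rho\|M\|_F}\ge\frac1{2N+1}-\frac1{\sqrt K}\qquad\text{for all }X\in\mathcal L_N.$$

By Lemma 4.2, these instances satisfy the additional requirements. Let $K\to\infty$ through powers of two. ∎

**Remark 5.2.** The ratio of the limiting IADMM constant in (6) to the optimal constant is

$$\sqrt\phi\,\frac{2N+1}{N+1}<2\sqrt\phi<2.55.$$

The number $1/(2N+1)$ is also the classical Chebyshev constant for the residual of Krylov methods on linear equations; see [13]. Theorem 5.2 shows that it remains the barrier when the operator only selects entries and every round allows unlimited spectral computation. The instances of case (B) are very large, but Theorem 5.1 already gives half of the constant with matrices of order $O(N^2)$.

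The last theorem concerns the dependence on the matrix size. Its lower bound uses a separate and simpler example. Its upper bound adapts the use of chains of semisimple algebras by Lichter, Ponomarenko and Schweitzer [9] in their study of graph refinement.

**Theorem 5.3.** (a) Let $d\ge8$ be divisible by $4$. There is a $d\times d$ instance of (1), with only $d-4$ missing entries and a unique solution $M$ of rank $d/2$, such that

$$\|X-M\|_F^2\ge\Big(\frac12-\frac{4N+2}d\Big)\|M\|_F^2\qquad\text{for all }N\ge0,\ X\in\mathcal L_N.$$

In particular, the relative error is at least $1/2$ for $N\le(d-8)/16$.

(b) For every $d\times d$ instance of (1), the space $\mathcal L_{4d}$ contains a solution.

*Proof.* (a) Let $r=d/4$, and let $S$ be the cyclic shift on $\mathbb Z_r$, with $S_{j,j+1}=1$. Put

$$Q=I_r\otimes\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}+S\otimes\frac12\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad B=\begin{pmatrix}Q&0\\0&Q^{\mathrm T}\end{pmatrix},\qquad M=\begin{pmatrix}Q&I\\I&Q^{\mathrm T}\end{pmatrix}.$$

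The matrices $Q$ and $B$ are orthogonal, with entries $0$ and $\pm\frac12$. Each $j\in\mathbb Z_r$ labels four of the $d$ indices, which we call cell $j$. The missing entries are the diagonal entries of the two identity blocks outside cell $0$.

The matrix

$$B^{\mathrm T}M=\begin{pmatrix}I&Q^{\mathrm T}\\Q&I\end{pmatrix}$$

is positive semidefinite of rank $d/2$, so $B$ is a certificate. Any solution $X$ satisfies $\operatorname{tr}(B^{\mathrm T}X)=\|B^{\mathrm T}X\|_*$, which forces $B^{\mathrm T}X$ to be symmetric.

The upper right and lower left blocks of $X$ are diagonal matrices $E_1$ and $E_2$, and symmetry means $E_1Q=QE_2$. Thus $(E_1)_{ii}=(E_2)_{jj}$ whenever $Q_{ij}\ne0$. The bipartite graph of the nonzero entries of $Q$ is connected, and the diagonal entries in cell $0$ equal $1$. Hence $X=M$.

Let $C_n$ be the union of the cells $-n,\dots,n$. Let $R_n\supset C_n$ be the set of rows in which $B$ has a nonzero entry in some column from $C_n$. The nonzero $2\times2$ blocks of $Q$ are at positions $(j,j)$ and $(j,j+1)$, so the rows of $B$ indexed by $R_n$ are supported in $C_{n+1}$. Define

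$$\begin{aligned}
\mathcal U_n&=\{B(\lambda I+Z):\lambda\in\mathbb R,\ Z\text{ supported in }C_n\times C_n\},\\
\mathcal V_{n+1}&=\{\lambda B+Z:\lambda\in\mathbb R,\ Z\text{ supported in }R_n\times C_n\}.
\end{aligned}$$

Then $\mathcal U_n\subset\mathcal V_{n+1}\subset\mathcal U_{n+1}$. The space $\mathcal V_{n+1}$ contains $P_\Omega M$. It is closed under $P_\Omega$ and entrywise triple products, because $P_\Omega B=B$ and $B\circ B\circ B=B/4$. The space $\mathcal U_n$ is closed under matrix triple products, because $B^{\mathrm T}B=I$.

By induction, $\mathcal L_N\subset\mathcal U_N$. Each column of $X\in\mathcal L_N$ outside $C_N$ is therefore a multiple of the corresponding column of $B$, and has a zero where $M$ has a one. Hence $\|X-M\|_F^2\ge d-4(2N+1)$. Since $\|M\|_F^2=2d$, (a) follows.

(b) Let $\mathfrak A_n\subset\mathbb C^{2d\times2d}$ be the complex span of the matrices

$$\begin{pmatrix}A_1A_2^{\mathrm T}&A_3\\A_4^{\mathrm T}&A_5^{\mathrm T}A_6\end{pmatrix},\qquad A_1,\dots,A_6\in\mathcal L_n.$$

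Since $\mathcal L_n$ is closed under triple products, $\mathfrak A_n$ is a $*$-algebra. Its upper right corner determines $\mathcal L_n$.

Every $*$-algebra $\mathfrak A\subset\mathbb C^{2d\times2d}$ is isomorphic to a direct sum of full matrix algebras of orders $n_1,\dots,n_p$, with $\sum_i n_i\le2d$. Put

$$\Gamma(\mathfrak A)=2\sum_in_i-p\in\{0,\dots,4d-1\}.$$

We claim that $\Gamma$ increases strictly under proper inclusion. Let $\mathfrak A\subset\mathfrak A'$, where $\mathfrak A'$ has summands of orders $n'_1,\dots,n'_{p'}$. Decomposing each irreducible representation of $\mathfrak A'$ over $\mathfrak A$ gives

$$n'_j=\sum_i\mu_{ij}n_i+\nu_j$$

with nonnegative integers $\mu_{ij},\nu_j$ and $\mu_i:=\sum_j\mu_{ij}\ge1$. With $\nu=\sum_j\nu_j$, we have

$$\Delta:=\sum_jn'_j-\sum_in_i=\sum_i(\mu_i-1)n_i+\nu\ge\sum_i\mu_i+\nu-p\ge p'-p.$$

Thus $\Gamma(\mathfrak A')-\Gamma(\mathfrak A)=2\Delta-(p'-p)\ge\Delta\ge0$. If this difference is zero, then $\Delta=0$ and $p'=p$. In that case all $\mu_i=1$ and $\nu=0$, so the summands correspond bijectively and have equal orders. Hence $\mathfrak A=\mathfrak A'$, which proves the claim.

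It follows that $\mathcal L_n=\mathcal L_{n+1}$ for some $n<4d$, and the sequence is constant from then on. So $\mathcal L_{4d}$ contains the outputs $\hat X_N$ of Algorithm 1 for all $N$. Take $\rho>\|\bar Y\|_F$. By (4) and (5), these outputs are bounded and each of their cluster points solves (1). Since $\mathcal L_{4d}$ is closed, (b) follows. ∎

Part (b) is an existence statement and does not provide an efficient way to find the solution in $\mathcal L_{4d}$. It shows that the linear order in part (a) is the largest possible for Definition 2.2.

## 6. Conclusion

We have determined the worst-case penalized error of thresholding-type methods for nuclear norm matrix completion. After $N$ rounds, the best constant over all sizes and sampling sets is $1/(2N+1)$, and an averaged Peaceman–Rachford method attains it. The averaged IADMM therefore has the optimal order, and no technique within the class can improve its best bound of the form (6) by a factor of $2.55$. The order $1/N$ is already forced by perfectly conditioned and incoherent sign matrices of order $O(N^2)$.

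Our sampling sets are deterministic and adapted to $M$. The results thus do not conflict with the fast convergence observed in [20], or proved for related methods in [8], under random sampling. We do not know whether the relative objective error of Theorem 5.1 can be forced, up to a constant factor, with matrices of order $O(N)$. It also remains open whether adaptively chosen non-scalar proximal weights, which lie outside our class, can improve the order at a comparable cost per step.
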